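# A Lagrangian-Preserving Approximation Scheme for the Prize-Collecting Steiner Tree Relaxation in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Goemans-Williamson (GW) algorithm for the prize-collecting Steiner tree problem runs in nearly-linear time, but its moats can be a factor of 2 away from the optimum of the underlying linear program. We show that this linear program, the rooted undirected cut relaxation, can itself be solved to any fixed accuracy in nearly-linear time.

Consider a graph with $n$ nodes and $m$ edges whose positive edge costs and non-negative node prizes are $d$-bit integers. Our deterministic algorithm uses $m\cdot\mathrm{poly}(d,\log n,1/\varepsilon)$ arithmetic operations. It returns a fractional solution and a dual bound that satisfy the Lagrangian-preserving guarantee of the GW algorithm with $1+\varepsilon$ in place of 2. Within the same time bound, we obtain $(1+\varepsilon)$-approximations of the rooted quota and $k$-MST relaxations for all quotas at once, and of the Held-Karp bound for the rooted prize-collecting traveling salesman problem. The solutions are fractional, and the polynomial in the running time has high degree.

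## 1 Introduction

In the *prize-collecting Steiner tree problem* (PCST), we are given a graph with costs on the edges and prizes on the nodes. We seek a tree that minimizes its own cost plus the prizes of the nodes it misses [BGSLW93]. We study the rooted version, in which the tree must contain a given node. Its standard linear programming relaxation buys edges fractionally and collects each prize to the extent that its node is connected to the root.

Goemans and Williamson [GW95] gave a 2-approximation that builds a tree together with a dual solution of this relaxation, called a *moat packing*. Their guarantee is *Lagrangian-preserving*: the factor 2 is lost only on the edge costs, and not on the missed prizes. This property makes the algorithm useful for problems with a size constraint [CRW04]. Polynomial-time algorithms with ordinary approximation ratios below 2 are also known [ABHK11, AGH+24]. For large inputs, Cole et al. [CHLP01] simulated the GW algorithm approximately in nearly-linear time. Hegde, Indyk, and Schmidt [HIS14] simulated it exactly in $O(dm\log n)$ time for $d$-bit inputs.

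These fast algorithms do not solve the relaxation. On a path with unit costs, large prizes, and the root at one end, the GW moats certify only half of its value. The tables in [HIS14] likewise contain many instances whose reported lower bound is about half of the solution cost. Chekuri and Quanrud [CQ17] gave a nearly-linear time approximation scheme for the special case in which every node must be connected. We know of no published scheme with subquadratic running time for the relaxation with prizes.

We give such a scheme and make it Lagrangian-preserving. For $d$-bit integer inputs with positive edge costs, it computes a fractional solution and a lower bound on the value of the relaxation such that

$$\text{edge cost}+(1+\varepsilon)\cdot\text{missed prize}\;\le\;(1+\varepsilon)\cdot\text{lower bound}.$$

The algorithm is deterministic and uses $m\cdot\mathrm{poly}(d,\log n,1/\varepsilon)$ arithmetic operations.

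The form of this guarantee matters in the sparse approximation setting that motivated [HIS14]. There, a small tree is sought in a large image, and an $\varepsilon$-fraction of the missed prize can exceed the cost of the entire tree. An ordinary $(1+\varepsilon)$-approximation may then be empty. Our guarantee instead determines the whole fractional trade-off curve between cost and collected prize, up to a factor $1+\varepsilon$ in the cost.

Section 2 defines the relaxation and reviews the earlier work that we use. Section 3 describes the algorithm, Section 4 proves its guarantee (Theorem 1), and Section 5 derives the consequences for quotas and tours.

## 2 Preliminaries

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, $m$ edges, and a root $r$. The costs $c(e)\ge1$ and prizes $\pi(v)\ge0$ are integers with at most $d$ bits. (Edges of cost zero can be contracted beforehand.) We set $\pi(r)=0$ and assume that $V^+=\{v:\pi(v)>0\}$ is non-empty. The node vectors $z$, $p$, and $w$ below are indexed by $V^+$.

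We write $\partial S$ for the set of edges with exactly one endpoint in $S$, and $\chi(F)$ for the indicator vector of an edge set $F$. A vector applied to a set denotes the sum of its entries on that set. The operations $\min$ and $a^+=\max(a,0)$ act on each coordinate. Running times count arithmetic operations and comparisons at unit cost.

**Definition 1 (PCST relaxation).** *For $x\in\mathbb R^E_{\ge0}$, let $\kappa_x(v)=\min\{x(\partial S): v\in S\subseteq V\setminus\{r\}\}$. A* fractional tree *is a pair $(x,z)$ with $0\le z\le\min(1,\kappa_x)$. We denote the minimum of $c\cdot x+\pi\cdot(1-z)$ over all fractional trees by* LP.

**Definition 2 (Moat packing).** *A* moat packing *assigns a width $y_{S,v}\ge0$ to every pair $v\in S\subseteq V\setminus\{r\}$ so that $\sum_{S:e\in\partial S}\sum_v y_{S,v}\le c(e)$ for each edge $e$. Node $v$* pays *$p_v=\sum_S y_{S,v}$. A vector $p$ that arises in this way is* affordable.

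The affordable vectors form a convex set, and a non-negative vector below an affordable vector is affordable. Summing over the moats shows that

$$p\cdot\kappa_x\le c\cdot x\qquad\text{for every affordable $p$ and every $x\ge0$.}\tag{1}$$

For node weights $w>0$, let $\mathrm{OPT}_w$ be the maximum of $w\cdot p$ over affordable vectors $p\le\pi$. Inequality (1) gives

$$\mathrm{OPT}_w\;\le\;F_w(x):=c\cdot x+\pi\cdot(w-\kappa_x)^+\qquad\text{for every }x\ge0.\tag{2}$$

In particular, $p(V)\le\mathrm{LP}$ for every affordable $p\le\pi$. Our goal is to find a fractional tree and an affordable $p\le\pi$ with

$$c\cdot x+(1+\varepsilon)\,\pi\cdot(1-z)\;\le\;(1+\varepsilon)\,p(V).\tag{3}$$

### 2.1 The Goemans-Williamson (GW) algorithm

We use the version of the GW algorithm in which the cluster of the root is always active. It is obtained from the unrooted algorithm of [HIS14] by giving the root a prize larger than the sum of all other prizes. Call a node *live* if it never belongs to a cluster that is deactivated for running out of prize.

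**Fact 1 ([GW95, HIS14, AGH+24]).** *Let the costs and the prizes $\hat\pi$ be $d'$-bit integers, with $\hat\pi(r)=0$. In $O((d'+\log n)\,m\log n)$ time, we can compute the live nodes and a tree $T$ containing them and $r$. There is an affordable $q\le\hat\pi$ such that:*

*(a) $q_v=\hat\pi(v)$ for every node $v$ that is not live;*

*(b) $c(T)\le2q(V)$;*

*(c) for every $U\subseteq V$, some edge set of cost at most $2\hat\pi(V\setminus U)$ joins every live node to $U\cup\{r\}$.*

The running time is Theorem 2 of [HIS14]. We take $T$ to be the smallest subtree of the growth forest that contains $r$ and the live nodes. Parts (a) and (b) are Lemmas 2–4 of [AGH+24]. Part (c) follows by applying those lemmas after joining $U$ to the root with edges of cost zero. By Lemma 6 of [AGH+24], the nodes of $U$ then pay nothing and the live nodes remain live.

### 2.2 Fast algorithms for cut relaxations and flows

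The multiplicative-weights schemes for the Held-Karp bound [PST95] and for fractional Steiner forests [GK02] process one minimum cut at a time, and their time bounds are at least quadratic. The nearly-linear schemes of [CQ17, KWY25] rest on Karger's theorem that every near-minimum *global* cut crosses one of a few spanning trees at most twice [Kar00]. Jue and Klein [JK19] point out that the method of [CQ17] does not apply once there are Steiner nodes. Prizes add a further difficulty, since the requirement of each cut is now a variable.

We also use cuts that cross a tree few times, and we borrow four other ideas:

- Running the GW algorithm with inflated prizes in order to discard nodes comes from planar approximation schemes [BHM10, CEK10].
- Reducing to cuts that contain a single terminal is the isolating cut method [LP20, AKT21].
- The Lovász-Cherkassky theorem [Lov76, Che77], by which one multiflow certifies all isolating cuts, motivates our flow formulation. Its dual consists of disjoint balls, as in the control zones of [JP95].
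- We optimize over flows with Sherman's preconditioning approach [She17].

For the last step we need two tools. Let $\operatorname{div}f(v)$ be the net outflow of a flow $f$ at $v$. For a vector $b$ with $b(V)=0$, let $\mathrm{tr}(b)$ be the least cost of an uncapacitated flow with divergence $b$.

**Fact 2 ([Fox24]).** *For a connected graph with positive costs, there is an implicitly represented matrix $P$ such that $\mathrm{tr}(b)\le\|Pb\|_1\le A\cdot\mathrm{tr}(b)$ whenever $b(V)=0$, where $A=O(\log^3n)$. Each of the following takes deterministic time $m\cdot\mathrm{poly}(\log n)$: constructing $P$, multiplying a vector by $P$ or $P^\top$, and finding a flow with divergence $b$ and cost at most $2\,\mathrm{tr}(b)$.*

**Fact 3 (Multiplicative weights, see [AHK12]).** *Suppose that in each of $N'\ge4\ln n'$ rounds we choose a distribution on $n'$ options, and an adversary then assigns each option a loss in $[-W,W]$. A deterministic rule using $O(n')$ operations per round keeps our average expected loss at most $2W\sqrt{(\ln n')/N'}$ above the average loss of the best option.*

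## 3 Algorithm

### 3.1 Overview

The algorithm combines three ideas.

**Few families of cuts suffice.** We buy a small multiple of a GW tree in advance. This satisfies every cut that crosses the tree often. Any other cut consists of a few intervals in the depth-first order of the tree. We construct a short list of families of disjoint blocks such that almost all the prize inside such a cut lies in blocks that the cut isolates from the rest of their family. The list is fixed before we optimize.

**One family needs only $O(\log n)$ flows.** We give the blocks of a family distinct sign vectors and use one commodity per coordinate. The resulting linear program has nearly-linear size, and Fact 2 makes it well conditioned. Its dual solutions are superpositions of packings of disjoint balls.

**Reweighting removes the loss on the prizes.** The first two ideas approximate $\mathrm{OPT}_w$ for any weights $w$ that take few distinct values. We start with tiny weights and double the weight of a node whenever it pays too little. The error at a node is proportional to its weight, and we charge it to the rounds in which that weight was raised.

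### 3.2 Detailed description

The accuracy parameters $\varepsilon,\gamma,\eta,\delta$ are reciprocals of integers and are at most $1/8$. Algorithm 1 is the outer loop. A bar denotes the average over its $N$ rounds.

**Algorithm 1** Approximation scheme for the PCST relaxation.

```
1: function FractionalPCST(c, π, ε)
2:     L ← 2⌈log₂(24 π(V)/ε)⌉,  N ← 2L/ε,  γ ← ε/(6N)
3:     w_v ← 2^(−L) for all v in V⁺
4:     for t = 1, …, N do
5:         (xᵗ, zᵗ, pᵗ) ← SolveWeighted((1+2ε)π, w, γ)
6:         Double w_v for every v with w_v < 1 and pᵗ_v < (1+ε)π(v).
7:     p ← min(π, p̄)
8:     if p = π then return (0, 0, p)
9:     return ((1+ε) x̄, min(1, (1+ε) z̄), p)
```

In line 5 we multiply the costs and prizes by $1/\varepsilon$ to keep them integral, and we scale the returned payments back. We now describe the subroutines from the inside out.

**PackBalls**$(\mathscr R_1,\dots,\mathscr R_Q,\Omega,h)$**:** Each $\mathscr R_k$ is a family of disjoint non-empty subsets of $V^+$. Their union $\mathscr L$ is laminar, meaning that any two members are disjoint or nested. The weights are constant on each $I\in\mathscr L$, with value $w(I)$, and $\Omega\ge\mathrm{OPT}_w$. A set $S\subseteq V\setminus\{r\}$ *isolates* $I$ if, for some family $\mathscr R_k$ containing $I$, it contains $I$ and is disjoint from the other members of $\mathscr R_k$.

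For each $k$, let $X_k$ consist of $r$ and the nodes in members of $\mathscr R_k$. Let $P_k$ be the matrix of Fact 2 for the graph obtained by contracting $X_k$ to one node. We apply $P_k$ to a vector on $V$ by first adding up its entries on $X_k$. Give the members $I\in\mathscr R_k$ distinct sign vectors $s_I\in\{\pm1\}^{\lceil\log_2n\rceil}$, and define

$$\Delta_I=\operatorname{dist}_c(I,X_k\setminus I),\qquad \nu_I=\min(\Delta_I,\pi(I)),\qquad \psi_I(v)=\Big(1-\frac{2\operatorname{dist}_c(v,I)}{\Delta_I}\Big)^+.$$

These quantities also depend on $k$, which we suppress.

The variables $\xi=(x,u,f)$ are non-negative. They consist of a capacity $x_e$ for each edge, a number $u_J$ for each $J\in\mathscr L$, and a flow $f^{k,b}$ on the $2m$ directed edges for each family $k$ and sign coordinate $b$. Let $\mathrm{load}_k(e)$ be the sum of $f^{k,b}$ over all $b$ and both directions of $e$. Put

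$$u^\uparrow(I)=\sum_{J\in\mathscr L,\,J\supseteq I}u_J,\qquad \mathrm{out}_k(I)=\sum_b s_I^b\,\langle\psi_I,\operatorname{div}f^{k,b}\rangle .$$

We minimize the convex function

$$\begin{aligned}\Phi(\xi)={}&c\cdot x+\sum_J\pi(J)u_J+\sum_{k,e}c(e)\big(\mathrm{load}_k(e)-x_e\big)^+\\&+10\sum_{k,b}\big\|P_k\operatorname{div}f^{k,b}\big\|_1+\sum_k\sum_{I\in\mathscr R_k}\nu_I\big(w(I)-u^\uparrow(I)-\mathrm{out}_k(I)\big)^+ .\end{aligned}$$

The *size* of $u_J$ is $\pi(J)$, and the size of a capacity or flow variable on edge $e$ is $c(e)$. We restrict $\xi$ to the simplex $\Xi$ on which the size-weighted sum of all variables is at most $\Gamma=(Q+1)\Omega$. We minimize $\Phi$ to additive accuracy $\Omega/h$ by running multiplicative weights on the vertices of $\Xi$. The proof of Lemma 2 specifies this iteration and converts its averages into the output $(x,u,p)$.

**Estimate**$(\pi,w,\delta)$**:** Suppose that $w$ takes at most $L$ values. Let $M=L/\delta$, $h=3M^2$, and $K=10h/\delta$.

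1. For each value $\theta$, apply Fact 1 with prizes $M\pi$ on the nodes of weight $\theta$ and zero elsewhere. Let $T_\theta$ be the tree and $U_\theta$ the set of live nodes of weight $\theta$. The other nodes of weight $\theta$ are *dropped*. Let $p^0$ equal $\pi$ on the dropped nodes and zero elsewhere. Set $x^0=\sum_\theta\theta\chi(T_\theta)$ and $\Omega=c\cdot x^0+w\cdot p^0$.
2. List $U_\theta$ in depth-first order of $T_\theta$ from $r$. In this order, assign the nodes consecutive intervals of the real line, starting at 0, with length $\pi(v)$ for node $v$. For $0\le j\le\log_2\pi(V)$, the *block* of level $j$ and index $i$ consists of the nodes whose intervals have their midpoints in $[i2^j,(i+1)2^j)$.
3. Form one family for each $\theta$, each level, each of the first $K\lceil\log_2\pi(V)\rceil+1$ primes, and each residue modulo that prime. It contains the non-empty blocks of that level whose indices have that residue. Call the non-empty families $\mathscr R_1,\dots,\mathscr R_Q$.
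4. Let $(x^1,u,p^1)$ be the output of PackBalls$(\mathscr R_1,\dots,\mathscr R_Q,\Omega,h)$. Set $z_v=0$ on dropped nodes and $z_v=(w_v-\sum_{J\ni v}u_J)^+$ elsewhere. Return $x=x^1+x^0/h$, the vector $z$, and $p=(p^0+p^1)/(1+\delta)$.

The blocks form a laminar family. Since the $i$-th prime is $O(i^2)$, we have $Q=\mathrm{poly}(L,d,\log n,1/\delta)$.

The vector $z$ returned by Estimate may overstate the connectivity of some nodes, and we do not know which ones. The last subroutine corrects this.

**SolveWeighted**$(\pi,w,\gamma)$**:** Suppose that $w$ takes at most $L$ values. Let $\eta$ be a sufficiently small constant multiple of $\gamma$, and let $L'=3L/\eta^2$, $M'=L'/\eta$, and $\delta=\eta^2/M'$.

1. Compute $(x,z,p)=\text{Estimate}(\pi,w,\delta)$.
2. If $z_v<\eta w_v$, set $a_v=0$. Otherwise, obtain $a_v$ by rounding $z_v$ up to the nearest number $w_v(1+\eta)^{-j}$ with integer $j\ge0$. The vector $a$ takes at most $L'$ positive values.
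3. For each such value $\theta$, apply Fact 1 with prizes $M'\pi$ on $A_\theta=\{v:a_v=\theta\}$ and zero elsewhere. Set $z'_v=\theta$ for the live nodes of $A_\theta$. All other entries of $z'$ are zero. If $z'=0$, return $(0,0,p)$.
4. Run Estimate with accuracy $\eta$, weights $z'$, and prize $c(E)$ on each node in the support of $z'$ and zero elsewhere. Call the result $(x^\circ,z^\circ,p^\circ)$. Let $\tau=\sum_v(z'_v-z^\circ_v)+2\eta\,(z'\cdot p^\circ)/c(E)$, and return $(x^\circ+\tau\chi(E),\,z',\,p)$.

## 4 Analysis

We begin with the structural property of the families built by Estimate.

**Lemma 1.** *Let $S\subseteq V\setminus\{r\}$, and suppose that $\partial S$ contains at most $h$ edges of $T_\theta$. Then the nodes of $S\cap U_\theta$ that lie in no block isolated by $S$ have total prize at most $\delta\,\pi(S\cap U_\theta)$.*

*Proof.* Let $\Pi=\pi(S\cap U_\theta)$. A depth-first traversal of $T_\theta$ starts and ends outside $S$ and uses each edge twice, so it enters $S$ at most $h$ times. Hence the intervals of the nodes in $S\cap U_\theta$ form at most $h$ maximal segments, of total length $\Pi$. Let $2^j$ be the largest power of two not exceeding $\max(1,\delta\Pi/(4h))$, and consider the blocks of level $j$.

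At most $\Pi/2^j+2h\le K$ of these blocks meet $S$. Suppose that the block of index $i$ is contained in $S$. The index of any other block meeting $S$ differs from $i$ by at most $\pi(V)$, so the difference has at most $\log_2\pi(V)$ prime divisors. One of our primes therefore divides none of these differences. The family for this prime and the residue of $i$ shows that $S$ isolates the block.

It remains to bound the prize of the nodes $v\in S$ that share their block with a node outside $S$. If $j=0$, there are none, because midpoints are at least 1 apart. Otherwise, an endpoint of the segment containing $v$ lies between the two midpoints, and so within distance $2^j$ of the midpoint of $v$. The whole interval of $v$ then lies inside the segment and within distance $2^{j+1}$ of that endpoint. There are at most $2h$ endpoints, so these nodes have total prize at most $4h2^j\le\delta\Pi$. ∎

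Next, we show that all isolating constraints can be handled together.

**Lemma 2.** *In time $m\cdot\mathrm{poly}(Q,h,\log n)$,* PackBalls *computes $x,u\ge0$ and an affordable $p\le\pi$, supported on the members of $\mathscr L$, such that:*

*(a) $x(\partial S)+u^\uparrow(I)\ge w(I)$ whenever $S$ isolates $I$;*

*(b) $c\cdot x+\sum_J\pi(J)u_J\le w\cdot p+\Omega/h$.*

*Proof.* Fix $k$. On $X_k$, the function $\psi_I$ is the indicator of $I$. The functions $\psi_I$ have disjoint supports, since a common node would give $\operatorname{dist}_c(I,I')<(\Delta_I+\Delta_{I'})/2$. Each $\nu_I\psi_I$ is 2-Lipschitz. Hence every edge $e=vv'$ satisfies

$$\sum_{I\in\mathscr R_k}\nu_I\,|\psi_I(v)-\psi_I(v')|\le4c(e).\tag{4}$$

As in [Meh88], one run of Dijkstra's algorithm from $X_k$ gives the Voronoi regions of $r$ and of the members of $\mathscr R_k$. The value $\Delta_I$ is the minimum of $\operatorname{dist}_c(v,X_k)+c(vv')+\operatorname{dist}_c(v',X_k)$ over the edges $vv'$ leaving the region of $I$. The support of $\psi_I$ lies in this region. Thus all these quantities are available in nearly-linear time.

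**The iteration.** Write $\Phi(\xi)=\max_\mu\Lambda(\xi,\mu)$, where $\mu=(\ell,\sigma,\rho)$ holds the multipliers for the last three terms of $\Phi$. Their ranges are $0\le\ell_k(e)\le c(e)$, $\|\sigma^{k,b}\|_\infty\le10$, and $0\le\rho_{k,I}\le\nu_I$. Define the node potentials

$$\varphi^{k,b}=P_k^\top\sigma^{k,b}+\sum_{I\in\mathscr R_k}s_I^b\,\rho_{k,I}\,\psi_I .$$

The first summand is constant on $X_k$. Collecting terms gives

$$\begin{aligned}\Lambda(\xi,\mu)={}&\sum_{k,I}w(I)\rho_{k,I}+\sum_ex_e\Big(c(e)-\sum_k\ell_k(e)\Big)+\sum_Ju_J\Big(\pi(J)-\sum_{k,\;I\subseteq J}\rho_{k,I}\Big)\\&+\sum_{k,b}\sum_{(v,v')}f^{k,b}(v,v')\big(\ell_k(vv')-\varphi^{k,b}(v)+\varphi^{k,b}(v')\big).\end{aligned}\tag{5}$$

The coefficient of each variable has absolute value at most $Q+10A+5$ times its size. For $x_e$ this is immediate. For $u_J$ it holds because $\nu_I\le\pi(I)$ and the members of a family are disjoint. For the flow variables it follows from Fact 2 and (4).

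Apply Fact 3 to the vertices of $\Xi$. A distribution on them defines a point $\xi_t\in\Xi$. We choose $\mu_t$ to maximize $\Lambda(\xi_t,\cdot)$, which only requires the signs of the terms in $\Phi(\xi_t)$. The loss of a vertex $\xi$ is $\Lambda(\xi,\mu_t)-\Lambda(0,\mu_t)$, and its absolute value is at most $(Q+10A+5)\Gamma$. Each round takes time $m\cdot\mathrm{poly}(Q,\log n)$.

After $\mathrm{poly}(Q,h,\log n)$ rounds, the error in Fact 3 is at most $\Omega/h$. Since $\Phi$ is convex and $\Lambda$ is affine in each argument, the averages $\bar\xi$ and $\bar\mu$ satisfy

$$\Phi(\bar\xi)\le\min_{\xi\in\Xi}\Lambda(\xi,\bar\mu)+\Omega/h.\tag{6}$$

**The primal solution.** We repair $\bar\xi$ in three steps.

1. Add $\sum_k(\mathrm{load}_k(e)-x_e)^+$ to each $x_e$.
2. For each $k$ and $b$, use Fact 2 to find a flow $g^{k,b}$ such that $f^{k,b}+g^{k,b}$ has zero divergence outside $X_k$. Its cost is at most $2\|P_k\operatorname{div}f^{k,b}\|_1$. Add this flow to $f^{k,b}$, and add its edge loads to $x$. By (4), the last term of $\Phi$ grows by at most four times the cost of $g^{k,b}$.
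3. For each $k$ and $I\in\mathscr R_k$, compute the shortfall $(w(I)-u^\uparrow(I)-\mathrm{out}_k(I))^+$ left by step 2. If $\nu_I=\pi(I)$, add it to $u_I$. Otherwise add it to $x$ along a shortest path from $I$ to $X_k\setminus I$. Either choice costs $\nu_I$ per unit. The paths for one family can be added in linear time by accumulating values in the shortest-path forest.

The resulting value of $c\cdot x+\sum_J\pi(J)u_J$ is at most $\Phi(\bar\xi)$. Here the coefficient $10=2(1+4)$ pays for both effects of step 2.

Let $S$ isolate $I$ in $\mathscr R_k$, so that $S\cap X_k=I$. After step 2, the net flow of $f^{k,b}$ out of $S$ equals $\langle\psi_I,\operatorname{div}f^{k,b}\rangle$. Hence $x(\partial S)\ge\mathrm{out}_k(I)$ at that point. The path in step 3 crosses $\partial S$, so (a) follows.

**The dual solution.** Let $\omega\ge0$ be the least number such that, for $\mu=\bar\mu$, the coefficient of every variable in (5) is at least $-\omega$ times its size. With $Y=\sum_{k,I}w(I)\bar\rho_{k,I}$, the minimum in (6) equals $Y-\Gamma\omega$. Define

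$$\ell'_k=\frac{\bar\ell_k+\omega c}{1+(Q+1)\omega},\qquad\rho'_{k,I}=\frac{\bar\rho_{k,I}}{1+(Q+1)\omega}.$$

The coefficients of $x$ and $u$ give

$$\sum_k\ell'_k\le c,\qquad\sum_{k,\;I\subseteq J}\rho'_{k,I}\le\pi(J)\quad\text{for all }J\in\mathscr L.\tag{7}$$

The coefficients of $f$ show that $\varphi^{k,b}$ is 1-Lipschitz for the lengths $\bar\ell_k+\omega c$. On $I$, it differs from its value at $r$ by $s_I^b\bar\rho_{k,I}$. Two distinct members $I,I'$ of $\mathscr R_k$ have opposite signs in some coordinate $b$. Therefore, with distances measured by $\ell'_k$,

$$\operatorname{dist}(I,I')\ge\rho'_{k,I}+\rho'_{k,I'}\qquad\text{and}\qquad\operatorname{dist}(I,r)\ge\rho'_{k,I}.\tag{8}$$

Grow a ball around $I$ from radius 0 up to, but excluding, radius $\rho'_{k,I}$. Give each node set that occurs a width equal to the length of the range of radii for which it is the ball. These sets contain $I$ and avoid $r$.

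Let $H_I(v)=(\rho'_{k,I}-\operatorname{dist}(v,I))^+$. The balls of family $k$ put total width $\sum_I|H_I(v)-H_I(v')|$ on an edge $vv'$. By (8), the functions $H_I$ have disjoint supports. If at most one of them is non-zero on $\{v,v'\}$, the sum is at most $\ell'_k(vv')$ because $H_I$ is 1-Lipschitz. If two are, the sum has the form $H_I(v)+H_{I'}(v')$, which is at most $\ell'_k(vv')$ by (8). By (7), the balls of all families together respect the edge costs.

Finally, process $\mathscr L$ from the bottom up and charge the total width $\sum_k\rho'_{k,I}$ to the nodes of $I$. By (7), this can be done without charging any node more than its prize. We obtain an affordable $p\le\pi$ with $Y=(1+(Q+1)\omega)\,w\cdot p$. Since $w\cdot p\le\mathrm{OPT}_w\le\Omega$, we have $Y-\Gamma\omega\le w\cdot p$. Together with (6), this proves (b). ∎

The two lemmas combine into a guarantee for the weighted problem.

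**Lemma 3.** *If $w$ takes at most $L$ values,* Estimate *runs in time $m\cdot\mathrm{poly}(L,d,\log n,1/\delta)$. It returns $x\ge0$, a vector $0\le z\le w$, and an affordable $p\le\pi$ with*

$$c\cdot x+\pi\cdot(w-z)\le(1+5\delta)\,w\cdot p\qquad\text{and}\qquad\pi\cdot(z-\kappa_x)^+\le2\delta\,w\cdot p.$$

*Proof.* By (2), $\mathrm{OPT}_w\le F_w(x^0)\le\Omega$, so the call to PackBalls is valid. The running time follows from Fact 1 and Lemma 2.

Let $q^\theta$ be the vector from Fact 1 for the value $\theta$. The vector $q^\theta/M$ is affordable and at most $\pi$, so $\theta q^\theta(V)\le M\,\mathrm{OPT}_w$. Parts (a) and (b) of Fact 1 now give $\Omega\le3LM\,\mathrm{OPT}_w$, that is,

$$\Omega/h\le\delta\,\mathrm{OPT}_w.\tag{9}$$

Moreover, $p^0/\delta\le\frac1L\sum_\theta q^\theta$, so $p^0/\delta$ is affordable. The vector $p$ is a convex combination of $p^0/\delta$ and $p^1$, and hence affordable. Since $p^0$ and $p^1$ have disjoint supports, $p\le\pi$.

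Write $\zeta_v=\sum_{J\ni v}u_J$. Fix $\theta$ and $t\in[0,\theta)$, and let $D_t=\{v\in U_\theta:\kappa_x(v)<\theta-t\}$. Root a Gomory-Hu tree [GH61] for the capacities $x$ at $r$. Consider the subtrees below its topmost edges of value less than $\theta-t$. They are disjoint sets $S\subseteq V\setminus\{r\}$ with $x(\partial S)<\theta-t$, and their intersections with $U_\theta$ partition $D_t$.

Since $x\ge(\theta/h)\chi(T_\theta)$, Lemma 1 applies to each such set $S$. By Lemma 2(a), every node in a block isolated by $S$ within $U_\theta$ has $\zeta_v>t$. Consequently,

$$\pi(\{v\in U_\theta:\zeta_v\le t<\theta-\kappa_x(v)\})\le\delta\,\pi(D_t).$$

Integrating over $t$ and summing over $\theta$ yields

$$\pi\cdot(z-\kappa_x)^+\le\delta\,\pi\cdot(w-\kappa_x)^+\le\delta F_w(x).\tag{10}$$

On the other hand, Lemma 2(b), (9), and (2) give

$$c\cdot x+\pi\cdot(w-z)\le w\cdot(p^0+p^1)+2\Omega/h\le(1+\delta)\,w\cdot p+2\delta F_w(x).\tag{11}$$

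The left-hand sides of (10) and (11) sum to at least $F_w(x)$. Thus $(1-3\delta)F_w(x)\le(1+\delta)\,w\cdot p$, and so $F_w(x)\le2\,w\cdot p$. Substituting this into (10) and (11) proves the lemma. ∎

**Lemma 4.** *If $w$ takes at most $L$ values,* SolveWeighted *runs in time $m\cdot\mathrm{poly}(L,d,\log n,1/\gamma)$. It returns $x'\ge0$, a vector $0\le z'\le\min(w,\kappa_{x'})$, and an affordable $p\le\pi$ with*

$$c\cdot x'+\pi\cdot(w-z')\le(1+\gamma)\,w\cdot p.$$

*Proof.* Let $Y=w\cdot p$ and $\mathrm{err}=(a-(1+\eta)\kappa_x)^+$. The rounding ensures that $a\le\min(w,(1+\eta)z)$ and $w-a\le(w-z)/(1-\eta)$. Lemma 3 gives $c\cdot x+\pi\cdot(w-z)\le2Y$ and $\pi\cdot\mathrm{err}\le4\delta Y$.

For each $\theta$, the restriction of $M'\pi$ to the nodes of $A_\theta$ that are not live is affordable. Applying (1) to these at most $L'$ vectors gives

$$\pi\cdot(a-z')\le(1+\eta)\frac{L'}{M'}\,c\cdot x+\pi\cdot\mathrm{err}=O(\eta)Y.$$

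Hence

$$\pi\cdot(w-z')\le\pi\cdot(w-z)+O(\eta)Y.\tag{12}$$

If $z'=0$, this and Lemma 3 complete the proof.

Otherwise, we first show that cheap capacities supporting $z'$ exist. Let $D_\theta=\{v\in A_\theta:(1+\eta)^2\kappa_x(v)<\theta\}$. Every node of $D_\theta$ has $\mathrm{err}_v\ge\eta\theta/2$. By Fact 1(c), there is an edge set $E_\theta$ that joins each live node of $A_\theta$ to $(A_\theta\setminus D_\theta)\cup\{r\}$ and satisfies

$$\theta\,c(E_\theta)\le2M'\theta\,\pi(D_\theta)\le\frac{4M'}{\eta}\sum_{v\in A_\theta}\pi(v)\,\mathrm{err}_v .$$

Set $x^*=(1+\eta)^2x+\sum_\theta\theta\chi(E_\theta)$. A set that avoids $r$ and contains a live node of $A_\theta$ either contains a node of $A_\theta\setminus D_\theta$ or is crossed by $E_\theta$. Thus $\kappa_{x^*}\ge z'$. By (1) and the choice of $\delta$,

$$z'\cdot p^\circ\le c\cdot x^*\le(1+\eta)^2\,c\cdot x+16\eta Y.\tag{13}$$

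Now apply Lemma 3 to the second call of Estimate. Its second inequality gives $z'_v-\kappa_{x^\circ}(v)\le\tau$ for every $v$. Since $G$ is connected, the returned vector $x'=x^\circ+\tau\chi(E)$ has $\kappa_{x'}\ge z'$. Its first inequality gives $c\cdot x'\le(1+7\eta)\,z'\cdot p^\circ$.

Combining this with (12), (13), and Lemma 3 for the first call, we obtain $c\cdot x'+\pi\cdot(w-z')\le(1+O(\eta))Y$. The hidden constant is absolute, so the choice of $\eta$ gives the claimed bound. The running time follows from Fact 1 and Lemma 3. ∎

It remains to analyze the outer loop.

**Theorem 1.** *Let the edge costs be positive $d$-bit integers and the prizes non-negative $d$-bit integers. For every $\varepsilon\in(0,1)$, a deterministic algorithm using $m\cdot\mathrm{poly}(d,\log n,1/\varepsilon)$ operations computes a rooted fractional tree $(x,z)$ and an affordable $p\le\pi$ such that*

$$c\cdot x+(1+\varepsilon)\,\pi\cdot(1-z)\;\le\;(1+\varepsilon)\,p(V)\;\le\;(1+\varepsilon)\,\mathrm{LP}.$$

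*Proof.* We show that Algorithm 1 satisfies (3) with $4\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ then proves the theorem. The weights take at most $L+1$ values, so Lemma 4 gives the running time. The output is a fractional tree because the constraints $x(\partial S)\ge z_v$ are linear and homogeneous. The vector $p$ is affordable because $p\le\bar p$. If $p=\pi$, then (3) holds with equality, so assume $p\ne\pi$.

Let $\alpha=1+\varepsilon$ and $\beta=1+2\varepsilon$, and let $w^t$ denote the weights used in round $t$. The guarantee of Lemma 4 can be rewritten as

$$(c\cdot x^t-p^t\cdot z^t)+(\beta\pi-p^t)\cdot(w^t-z^t)\le\gamma\,w^t\cdot p^t .$$

Both terms on the left are non-negative, the first by (1). We may therefore double the second term at the price of doubling the right-hand side. This gives

$$c\cdot x^t+\gamma\,w^t\cdot p^t\le\sum_vg^t_v,\tag{14}$$

where

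$$g^t_v=p^t_vz^t_v-2\big(\beta\pi(v)-p^t_v\big)(w^t_v-z^t_v)+3\gamma\,w^t_vp^t_v .$$

We claim that every node satisfies

$$\bar g_v\le\beta\big(p_v-\pi(v)(1-z_v)\big)+6\gamma2^{-L}\pi(v).\tag{15}$$

Fix $v$, omit it from the notation, and divide by $\pi(v)$, so that $0\le p^t\le\beta$. The claim becomes $\bar g\le\beta B+6\gamma2^{-L}$, where $B=\min(1,\bar p)+\min(1,\alpha\bar z)-1$. We derive two bounds on $\bar g$.

First, $g^t\le\beta z^t-(\beta-p^t)w^t+6\gamma w^t$. The weight is doubled only in rounds with $\beta-p^t>\varepsilon$, and it then increases by $w^t$. Hence it never exceeds $2^{-L}+\frac1\varepsilon\sum_t(\beta-p^t)w^t$. Since $6\gamma=\varepsilon/N$, averaging gives

$$\bar g\le\beta\bar z+6\gamma2^{-L}.\tag{16}$$

Second, let $B^t=w^tp^t-\alpha(w^t-z^t)$. Expanding shows that

$$\beta B^t-g^t=(\beta-1-3\gamma)\,p^tz^t+(w^t-z^t)\big[\,2\beta-\alpha\beta-(2-\beta+3\gamma)p^t\,\big].$$

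Since $p^t\le\beta$, the expression in square brackets is at least $\beta(\varepsilon-3\gamma)\ge0$. Therefore

$$\bar g\le\beta\cdot\frac1N\sum_tB^t.\tag{17}$$

We distinguish three cases.

- **$\bar p\ge1$.** Then $B\ge\bar z$, and (16) proves the claim.
- **$\bar p<1$ and $\alpha\bar z\ge1$.** Then $B=\bar p$. Since $B^t\le p^t$, inequality (17) proves the claim.
- **$\bar p<1$ and $\alpha\bar z<1$.** Then
$$NB-\sum_tB^t=\sum_t\big((1-w^t)(p^t-1)+\varepsilon w^t\big).$$
In a round without a doubling, either $w^t=1$ or $p^t\ge1+\varepsilon$, so the summand is at least $\varepsilon$. There are at most $L$ other rounds, and in each of them the summand is at least $-1$. The sum is thus at least $(N-L)\varepsilon-L\ge0$, and (17) proves the claim.

Averaging (14) and applying (15), we obtain

$$c\cdot\bar x+\frac\gamma N\sum_tw^t\cdot p^t\le\beta\big(p(V)-\pi\cdot(1-z)\big)+6\gamma2^{-L}\pi(V).\tag{18}$$

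We now remove the last term. Since $p\ne\pi$, some node has $\bar p_v<\pi(v)$. This node has weight 1 in some round $t$. Otherwise it would pay at least $(1+\varepsilon)\pi(v)$ in all but $L$ rounds, and hence at least $\pi(v)$ on average. In that round, Lemma 4 and $c\ge1$ give

$$2\,w^t\cdot p^t\ge c\cdot x^t+\beta\pi(v)(1-z^t_v)\ge z_v^t+(1-z_v^t)=1.$$

By the choice of $L$, both $2^{L/2}\ge24\pi(V)/\varepsilon$ and $2^{L/2}\ge L$ hold. Hence $2^L\ge12N\pi(V)$, and the second term on the left of (18) is at least the last term on the right. We conclude that

$$c\cdot x=\alpha\,c\cdot\bar x\le\alpha\beta\big(p(V)-\pi\cdot(1-z)\big).$$

In particular, the expression in parentheses is non-negative. Since $\alpha\beta\le1+4\varepsilon$, the proof is complete. ∎

## 5 Consequences

For a quota $k\in[0,\pi(V)]$, let $C(k)$ be the least cost $c\cdot x$ of a fractional tree with $\pi\cdot z\ge k$. With unit prizes, this is the rooted $k$-MST relaxation. Because Theorem 1 loses nothing on the prizes, a few calls approximate the entire function $C$.

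**Corollary 1.** *Under the assumptions and within the time bound of Theorem 1, we can compute a list of $O((d+\log n)/\varepsilon)$ fractional trees with the following property. For every $k\in[0,\pi(V)]$, a convex combination of two consecutive members collects prize exactly $k$ and costs at most $(1+\varepsilon)C(k)$.*

*Proof.* Choose rationals $\lambda_0<\dots<\lambda_s$ with $O(d+\log(n/\varepsilon))$ bits such that $\lambda_0\le1/\pi(V)$, $\lambda_s\ge c(E)$, and $\lambda_{i+1}\le(1+\varepsilon)\lambda_i$. This is possible with $s=O((d+\log n)/\varepsilon)$. Apply Theorem 1 with prizes $\lambda_i\pi$, after clearing denominators. Call the result $(x^i,z^i)$, and let $k_i=\pi\cdot z^i$. Comparing with an optimal fractional tree for quota $k$ gives

$$c\cdot x^i\le(1+\varepsilon)\big(C(k)+\lambda_i(k_i-k)\big)\qquad\text{for all }k.\tag{19}$$

Every fractional tree has $c\cdot x\ge\max_vz_v$, so $C(k)\ge\lambda_0k$. We may therefore replace $(x^0,z^0)$ by zero without violating (19). We may also add $\pi(V)-k_s$ to every entry of $x^s$ and set $z^s=1$. This is feasible because positive prizes are at least 1, and it preserves (19) because $\lambda_s\ge c(E)$.

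Now $k_0=0$ and $k_s=\pi(V)$, so every quota satisfies $k_i\le k\le k_{i+1}$ for some $i$. For $j\in\{i,i+1\}$, dividing (19) by $\lambda_j$ yields

$$\frac{c\cdot x^j}{\lambda_{i+1}}\le(1+\varepsilon)\Big(\frac{C(k)}{\lambda_i}+k_j-k\Big).$$

The convex combination that collects prize $k$ thus costs at most $(1+\varepsilon)^2C(k)$. Rescaling $\varepsilon$ finishes the proof. ∎

In the rooted prize-collecting traveling salesman problem, the tree is replaced by a closed walk through $r$. Its Held-Karp relaxation requires $x(\partial S)\ge2z_v$, so it is the relaxation of Definition 1 with doubled costs. Alimi [Ali26, Theorem 1.1] proved that the optimal objective value is at most $3/2$ times the value of this relaxation. Applying Theorem 1 with costs $2c$ therefore gives the following.

**Corollary 2.** *Under the assumptions and within the time bound of Theorem 1, we can compute a lower bound for the rooted prize-collecting traveling salesman problem that is within a factor $1+\varepsilon$ of its Held-Karp bound. The optimal objective value is at most $\frac32(1+\varepsilon)$ times this lower bound.*

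Corollary 2 estimates the optimum but does not produce a tour, and Theorem 1 does not improve the approximation ratio for integral trees. We have not implemented the algorithm, and our analysis gives large exponents for $d$, $\log n$, and $1/\varepsilon$. Reducing them, and treating the unrooted problem without trying every root, remain open.

## References

ABHK11. A. Archer, M. Bateni, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for prize-collecting Steiner tree and TSP. *SIAM J. Comput.*, 2011.

AGH+24. A. Ahmadi, I. Gholami, M. Hajiaghayi, P. Jabbarzade, and M. Mahdavi. Prize-collecting Steiner tree: A 1.79 approximation. In *STOC*, 2024. Lemma numbers refer to arXiv:2405.03792.

AHK12. S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 2012.

AKT21. A. Abboud, R. Krauthgamer, and O. Trabelsi. Subcubic algorithms for Gomory-Hu tree in unweighted graphs. In *STOC*, 2021.

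Ali26. M. Alimi. Prize-collecting TSP below 3/2. arXiv:2612.37730, 2026.

BGSLW93. D. Bienstock, M. Goemans, D. Simchi-Levi, and D. Williamson. A note on the prize collecting traveling salesman problem. *Mathematical Programming*, 1993.

BHM10. M. Bateni, M. Hajiaghayi, and D. Marx. Prize-collecting network design on planar graphs. arXiv:1006.4339, 2010.

CEK10. C. Chekuri, A. Ene, and N. Korula. Prize-collecting Steiner tree and forest in planar graphs. arXiv:1006.4357, 2010.

Che77. B. Cherkassky. A solution of a problem on multicommodity flows in a network. *Ekonomika i Matematicheskie Metody*, 1977.

CHLP01. R. Cole, R. Hariharan, M. Lewenstein, and E. Porat. A faster implementation of the Goemans-Williamson clustering algorithm. In *SODA*, 2001.

CQ17. C. Chekuri and K. Quanrud. Approximating the Held-Karp bound for metric TSP in nearly linear time. In *FOCS*, 2017.

CRW04. F. Chudak, T. Roughgarden, and D. Williamson. Approximate k-MSTs and k-Steiner trees via the primal-dual method and Lagrangean relaxation. *Mathematical Programming*, 2004.

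Fox24. E. Fox. A simple deterministic near-linear time approximation scheme for transshipment with arbitrary positive edge costs. arXiv:2307.07440, version of June 2024.

GH61. R. Gomory and T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.

GK02. N. Garg and R. Khandekar. Fast approximation algorithms for fractional Steiner forest and related problems. In *FOCS*, 2002.

GW95. M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.*, 1995.

HIS14. C. Hegde, P. Indyk, and L. Schmidt. A fast, adaptive variant of the Goemans-Williamson scheme for the prize-collecting Steiner tree problem. In *11th DIMACS Implementation Challenge*, 2014.

JK19. S. Jue and P. Klein. A near-linear time minimum Steiner cut algorithm for planar graphs. arXiv:1912.11103, 2019.

JP95. M. Jünger and W. Pulleyblank. New primal and dual matching heuristics. *Algorithmica*, 1995.

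Kar00. D. Karger. Minimum cuts in near-linear time. *J. ACM*, 2000.

KWY25. Z. K. Koh, O. Weinstein, and S. Yingchareonthawornchai. Approximating the Held-Karp bound for metric TSP in nearly linear work and polylogarithmic depth. In *STOC*, 2025.

Lov76. L. Lovász. On some connectivity properties of Eulerian graphs. *Acta Math. Acad. Sci. Hungar.*, 1976.

LP20. J. Li and D. Panigrahi. Deterministic min-cut in poly-logarithmic max-flows. In *FOCS*, 2020.

Meh88. K. Mehlhorn. A faster approximation algorithm for the Steiner problem in graphs. *Inf. Process. Lett.*, 1988.

PST95. S. Plotkin, D. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Math. Oper. Res.*, 1995.

She17. J. Sherman. Generalized preconditioning and undirected minimum-cost flow. In *SODA*, 2017.
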